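# How much $p$-hacking can go undetected?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far specification search can inflate published $t$-statistics before any test based on $n$ independent studies can notice. Researchers run at most $M$ valid, independent, normally distributed $t$-tests on average and report one of them. If $\log M=o(\log n)$, the largest inflation that a single reporting rule can hide under every distribution of true effects is $(1+o(1))\log M/\sqrt{2\log n}$. We also find the sharp boundary when true effects have a normal component with variance $s^2\le1$, provided $s^2/\log M\to0$. It stops falling once $n\ge M^{1/s^2}$. A new test with exact finite-sample size attains these boundaries against sub-Gaussian effects. When the number of analyses is fixed, the inflation that can be hidden under every effect distribution has threshold $n^{-1/4}$ with two analyses and $(\log n)^{-1/2}$ with three or more.

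**Keywords:** $p$-curve, specification search, detection boundary, rejection sampling

## 1 Introduction

Tests for $p$-hacking ask whether the distribution of reported $p$-values, the $p$-curve, could have come from honest research. Elliott, Kudrin, and Wüthrich (2022; henceforth EKW) show that honest $p$-curves based on $t$-tests are completely monotone and obey upper bounds. Their motivating example for the bounds is a researcher who reports the best of $M$ independent analyses. This preserves complete monotonicity but can violate the bounds.

We ask how much of this kind of search could be exposed by further restrictions, better tests, or more data. We measure $p$-hacking by its *inflation*, the amount it adds to the average $t$-statistic. Throughout, $t$-statistics are exactly normal and studies are independent.

With unlimited search, a simple rule adds any chosen amount to the $t$-statistic and produces an exactly honest distribution, whatever the true effects. With a budget of $M$ analyses per study in expectation, the answer is

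$$
\Delta_n(M,s)=\begin{cases}\dfrac{\log M+s^2\log n}{\sqrt{2\log n}}&\text{if } s^2\log n<\log M,\\[2mm] s\sqrt{2\log M}&\text{otherwise,}\end{cases}\tag{1}
$$

where $s\in[0,1]$ measures the heterogeneity of true effects. Suppose that $\log M=o(\log n)$ and $s^2/\log M\to0$. We construct one rule with inflation $(1-\varepsilon)\Delta_n$ that escapes every valid test under every effect distribution with an $\mathcal N(0,s^2)$ component. For $s=0$ this means every effect distribution. Conversely, we give a test that detects every rule with inflation $(1+\varepsilon)\Delta_n$ when effects are sub-Gaussian with parameter $s$.

The main difficulty is that researchers do not know their true effects, and so cannot tell a lucky draw from a large effect. Our rules use the analyses as benchmarks for one another. A fixed list of two analyses is too short for this purpose: any inflation of larger order than $n^{-1/4}$ is exposed at some true effect. With three analyses, inflation of order $(\log n)^{-1/2}$ can be hidden at all true effects.

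The closest work is Faridani (2026), who gives examples of undetectable selective reporting and a test that is consistent against every fixed detectable alternative. His examples rely on a sufficiently large normal component in the effects, on invalid standard errors, or on an editor who knows the effect distribution. For $s=0$, our rules need none of these. One of his examples attains the second line of (1) as $M\to\infty$, and our upper bound shows that it is asymptotically extremal. Elliott et al. (2024) study the power of existing tests against particular strategies, and Kudrin (2025) develops tests based on the convolution structure of the null.

The order $\log M/\sqrt{\log n}$ also appears in the estimation of a normal mean from selectively missing data (Ma et al., 2024; Verchand et al., 2026). There, selection may depend on the true mean, whereas one rule must work here for all means at once. We borrow the device of truncating a likelihood ratio from that literature and from approximate rejection sampling (Block and Polyanskiy, 2023).

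## 2 The p-curve under unlimited search

### 2.1 Setup

Each study has a true effect $h$ drawn from a distribution $\Pi$. Given $h$, the available $t$-statistics $T_1,T_2,\dots$ are independent $\mathcal N(h,1)$. We write $\phi$ and $\Phi$ for the standard normal density and CDF.

**Definition 1 (Strategy).** A strategy consists of an almost surely finite stopping time $N$ and an index $J\le N$. Both are determined by the statistics observed so far and by private randomization. The researcher reports $R=T_J$. The strategy has *budget* $M$ if $E[N\mid h]\le M$ for all $h$. Its *inflation* is $b(h)=E[R-h\mid h]$ at $h$, and $\int b\,d\Pi$ under $\Pi$.

Let $Q_\Pi$ be the distribution of $R$. Honest reporting gives $P_\Pi=\Pi*\mathcal N(0,1)$, so the null hypothesis of no $p$-hacking is

$$\mathcal P_0=\{P_\Pi:\Pi\text{ a distribution on }\mathbb R\}.$$

The meta-analyst observes independent reports $R_1,\dots,R_n$. One- and two-sided $p$-values are functions of these, so our lower bounds cover both.

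**Definition 2 (Undetectability).** A sequence of strategies is *undetectable* on a class $\mathcal C$ of effect distributions if

$$\sup_{\Pi\in\mathcal C}\ \inf_{P\in\mathcal P_0}\mathrm{TV}(Q_\Pi^{n},P^{n})\to0,$$

where TV is total variation distance. A strategy is *exactly undetectable* on $\mathcal C$ if $Q_\Pi\in\mathcal P_0$ for all $\Pi\in\mathcal C$.

Against an undetectable sequence, tests with size at most $\alpha+o(1)$ on $\mathcal P_0$ have power at most $\alpha+o(1)$.

### 2.2 A strategy that leaves no trace

Fix $\delta>0$ and let $a=\sqrt2\,\delta$. The researcher privately draws a threshold $Y$ with density $ae^{ay-a^2/2}(1-\Phi(y))$. She then runs analyses in pairs until the first member of a pair exceeds the second by more than $\sqrt2\,Y$, and reports that first member.

**Theorem 1 (Unlimited search).** *Under this strategy, $R\mid h\sim\mathcal N(h+\delta,1)$ for every $h$. The strategy is therefore exactly undetectable for every $\Pi$.*

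Every analysis is a valid test and the researcher knows nothing about $h$ or $\Pi$. Yet the literature is identical to an honest one in which all effects are larger by $\delta$. No addition to the restrictions of EKW can rule this out.

## 3 The p-curve under limited search

Because $\{N\ge j\}$ is independent of $T_j$ given $h$, a strategy with budget $M$ satisfies

$$Q_\Pi(B)\le\sum_{j\ge1}\Pr(N\ge j,\ T_j\in B)\le M\,P_\Pi(B)\quad\text{for all Borel }B.\tag{2}$$

The bound $Q_\Pi\le MP_\Pi$ also holds for any selection from $M$ valid analyses with arbitrary dependence.

We use two classes of effect distributions.

- $\mathcal G(s)$ consists of all $\Pi=\Pi_0*\mathcal N(0,s^2)$ with $\Pi_0$ arbitrary. In particular, $\mathcal G(0)$ contains every distribution.
- $\mathcal S(s)$ consists of all $\Pi$ with $\int e^{\theta(h-\mu)}d\Pi(h)\le e^{s^2\theta^2/2}$ for all $\theta$, where $\mu$ is the mean of $\Pi$.

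Both classes contain $\mathcal N(\mu,s^2)$.

### 3.1 A budget on the expected number of analyses

By Jensen's inequality, honest reports with a finite mean satisfy

$$E\exp\{\theta(R-ER)\}\ge e^{\theta^2/2}\quad\text{for all }\theta.\tag{3}$$

This restriction says that a literature cannot have too *few* very small $p$-values, given its mean.

If $\Pi\in\mathcal S(s)$ and the inflation is $b$, then (2) bounds the left side of (3) by $Me^{(1+s^2)\theta^2/2-\theta b}$. So (3) fails at $\theta>0$ unless $b\le\theta^{-1}\log M+s^2\theta/2$. A normal sample of size $n$ estimates its moment generating function up to about $x_n:=\sqrt{2\log n}$ (Ben Arous et al., 2005). This suggests the boundary

$$\Delta=\Delta_n(M,s)=\min_{0<\theta\le x_n}\left\{\frac{\log M}{\theta}+\frac{s^2\theta}{2}\right\},\tag{4}$$

which equals (1). The next theorem shows that no other restriction improves on it to first order.

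**Assumption 1 (Search).** $M=M_n\ge2$ is an integer, $\log M=o(\log n)$, and $s=s_n\in[0,1]$.

**Assumption 2 (Heterogeneity).** $s^2/\log M\to0$.

Assumption 2 holds if $s\to0$ or if $M\to\infty$. The strategies below may depend on $n$, $M$, $s$, and $\varepsilon$.

**Theorem 2 (Undetectable inflation).** *Let Assumptions 1–2 hold and fix $\varepsilon\in(0,1)$. There is a sequence of strategies, undetectable on $\mathcal G(s)$, such that for all large $n$:*

*(i) the budget is $M$, and if $M\to\infty$ then $N\le M$ always;*

*(ii) the inflation is the same at every $h$ and is at least $(1-\varepsilon)\Delta$;*

*(iii) the strategy is exactly undetectable on $\mathcal G(s)$ whenever $s^2\log n\ge\log M$.*

Theorem 4 below shows that $1-\varepsilon$ cannot be replaced by $1+\varepsilon$. For $s=0$, halving the boundary requires squaring the number of studies. For $s>0$, studies beyond the first $M^{1/s^2}$ do not lower it at all.

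Faridani (2026) shows that reporting the largest of $M$ statistics with common correlation $\rho$ is exactly undetectable on $\mathcal G(s)$ if $s^2\ge(1-\rho)(1-1/M)$. When $\rho$ gives equality, the inflation of that rule is asymptotic to $s\sqrt{2\log M}$ as $M\to\infty$. Theorem 2 reaches this value also for fixed $M$ and small $s$, and supplies the first line of (1).

### 3.2 A fixed number of analyses

For bounded $M$, the strategy in Theorem 2 occasionally runs extra analyses to find out whether a draw is extreme. Suppose instead that the researcher must choose from a fixed list $T_1,\dots,T_M$. We allow these to be jointly normal given $h$, with common correlation $\rho\in[0,1)$, and set $r^2=(1-\rho)(1-1/M)$.

**Theorem 3 (Two analyses versus three).** *Fix $M$, $\rho$, and $\varepsilon\in(0,1)$, and let $s=s_n\to0$.*

*(i) If $M\ge3$, there are rules, undetectable on $\mathcal G(s)$, whose inflation at every $h$ is eventually at least $(1-\varepsilon)\,r\Delta_n(M,s/r)$. Here $r\Delta_n(M,s/r)$ is always at least $r\Delta$, and it equals $\Delta$ if $s^2\log n\ge\log M$.*

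*(ii) Let $M=2$. For any positive $b_n=o(n^{-1/4})$ there are rules, undetectable on $\mathcal G(0)$, whose inflation at every $h$ is eventually at least $b_n$. Conversely, if a sequence of rules has $n^{1/4}\sup_h|b(h)|\to\infty$, there are effects $h_n$ such that a level $\alpha$ test has power tending to one when $\Pi$ is the point mass at $h_n$.*

*(iii) If $M\ge2$ and the rule may depend on $\mu$, there are rules that are undetectable at the single distribution $\Pi=\mathcal N(\mu,s^2)$ and eventually have inflation at least $(1-\varepsilon)\Delta$ under it.*

The test in (ii) rejects when the sample variance is too far below one, as proposed by Schimmack (2014). Two analyses are always equally far from their average, so a choice between them that raises the mean uniformly in $h$ must lower the variance. A third analysis removes this constraint. Part (iii) shows that the gap between two and three comes from requiring one rule to work for all effects.

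## 4 Statistical tests that attain the bound

Fix $\alpha\in(0,1)$ and $n\ge8$. Let $\Theta_n$ be the set of positive integer multiples of $1/x_n$ that do not exceed $x_n-\sqrt{x_n}$. Neither test below requires knowledge of $M$ or $s$.

### 4.1 Tests based on one-sided p-values

One-sided $p$-values determine the signed statistics $R_i$. The sample version of (3) is

$$U_n=\min_{\theta\in\Theta_n}\ \frac1n\sum_{i=1}^n\exp\{\theta(R_i-\bar R)-\theta^2/2\}.$$

We reject if $U_n<c_n$, where $c_n$ is the $\alpha$-quantile of $U_n$ for a standard normal sample. It can be simulated.

**Theorem 4 (Size and power).**

*(i) The rejection probability is at most $\alpha$ under every $P\in\mathcal P_0$.*

*(ii) Let Assumption 1 hold and fix $\varepsilon>0$. The power tends to one uniformly over all report distributions $Q$ such that, for some $\Pi\in\mathcal S(s)$ with mean $\mu$, $Q\le MP_\Pi$ and $E_QR-\mu\ge(1+\varepsilon)\Delta$.*

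Since $\mathcal N(\mu,s^2)\in\mathcal G(s)\cap\mathcal S(s)$, Theorems 2 and 4 identify the boundary, including its constant. Part (ii) also covers dependent analyses, as well as publication bias that lets at least a fraction $1/M$ of results through.

### 4.2 Tests based on two-sided p-values

When signs are unavailable, let $\hat h=(n^{-1}\sum_iR_i^2-1)_+^{1/2}$ and

$$U_n'=\min_{\theta\in\Theta_n}\frac{n^{-1}\sum_i\cosh(\theta R_i)}{e^{\theta^2/2}\cosh(\theta\hat h)}.$$

We reject if $U'_n<c'_n$, where $c_n'$ is the infimum over $h$ of the $\alpha$-quantile of $U'_n$ for an $\mathcal N(h,1)$ sample. We now measure inflation by the increase in the apparent root mean square effect,

$$b_2=(E_QR^2-1)_+^{1/2}-(E_\Pi h^2)^{1/2}.$$

**Theorem 5 (Two-sided tests).**

*(i) The rejection probability is at most $\alpha$ under every $P\in\mathcal P_0$.*

*For the remaining parts, let Assumptions 1–2 hold, fix $\varepsilon\in(0,1)$, and let $\Pi=\Pi_n\in\mathcal S(s)$ have mean $\mu$. Suppose that $M\to\infty$ or that $|\mu|$ is bounded away from zero.*

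*(ii) If $Q\le MP_\Pi$ and $b_2\ge(1+\varepsilon)\Delta$, the power tends to one.*

*(iii) If $\Pi=\mathcal N(\mu,s^2)$ with $\mu\ge0$, the strategies of Theorem 2 have $b_2\ge(1-\varepsilon-o(1))\Delta$.*

## 5 Numerical illustration

Table 1 evaluates (1) at three sample sizes from the applications in EKW, treating the observations as independent. The entries are first-order approximations, not finite-sample guarantees.

**Table 1.** The boundary $\Delta_n(M,s)$, in standard errors

| $n$ | $M=2$, $s=0$ | $M=10$, $s=0$ | $M=10$, $s=0.5$ |
|---|---|---|---|
| 640 | 0.19 | 0.64 | 1.09 |
| 49,838 | 0.15 | 0.50 | 1.07 |
| 352,817 | 0.14 | 0.46 | 1.07 |

Histogram tests with fixed bins do not attain the boundary. Suppose that all true effects are zero, $p$-values are one-sided, and the first bin is $(0,p_0]$ with $Mp_0<1$. Let $x=\Phi^{-1}(1-p_0)$ and $\delta=x-\Phi^{-1}(1-Mp_0)$. Accept each successive analysis $T$ with probability one if $T>x$, and with probability $e^{\delta T-\delta^2/2}/M\le1$ otherwise.

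The overall acceptance probability is $1/M$, and every bin has exactly the probability it would have under honest reporting with $h=\delta$. With $M=10$ and $p_0=0.005$, a bin width that EKW use, $\delta\approx0.93$. About 24% of the reported results are then significant at the 5% level, and the histogram looks honest at every sample size.

## 6 Conclusion

Under Assumptions 1–2, formula (1) is the sharp first-order limit on the inflation that specification search can hide throughout $\mathcal G(s)$. The restriction that attains it is a lower bound on the frequency of very small $p$-values, which complements the upper bounds of EKW.

Our strategies are worst cases and are not meant to describe typical behavior. Our tests rely on normality far into the tails. Two constants remain undetermined: the one for a fixed list of $M\ge3$ analyses when $s=0$, which we place between $r$ and $1$, and the one for fixed $M$ and fixed $s>0$, where Theorem 4 applies but Theorem 2 does not.

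## Appendix A. Auxiliary results for Section 3

Throughout this appendix, Assumptions 1–2 hold and $\varepsilon\in(0,1)$ is fixed. Set

$$a=(1-\varepsilon)\Delta,\qquad\tau^2=(1-\varepsilon)s^2,\qquad L=M^{1-\varepsilon/2}.$$

Let $\ell\phi$ be the density of $\mathcal N(a,1-\tau^2)$, and define

$$\kappa=\int(\ell-L)_+\phi,\qquad\lambda=\min\{\ell,L\}+\kappa.$$

Then $\lambda\phi$ is a probability density within total variation distance $\kappa$ of $\ell\phi$.

### A.1 The target distribution

**Lemma 1.** *For all large $n$:*

*(i) $\kappa\le1-\Phi(x_n)=o(1/n)$, and $\kappa=0$ if $s^2\log n\ge\log M$;*

*(ii) $\lambda\phi$ has mean $(1+o(1))a$ and variance $1-\tau^2+o(\Delta^2)$;*

*(iii) $a^2\le2\log M$, and*

$$1/\lambda(v)\le\exp\{(\tau^2v^2+2a|v|+a^2)/(2\varepsilon)\}\le\exp\{(v^2+a^2)/\varepsilon\}.$$

*If $M$ is constant, then $a,\tau\to0$ and $\lambda\to1$ uniformly on compact sets.*

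*Proof.* Writing $v=a+\sqrt{1-\tau^2}\,z$ gives

$$\log\ell(v)=-\tfrac12\log(1-\tau^2)+\tfrac12a^2+a\sqrt{1-\tau^2}\,z-\tfrac12\tau^2z^2.$$

The first term is at most $s^2/(2\varepsilon)=o(\log M)$. If $s^2\log n\ge\log M$, the maximum over $z$ of the remaining terms is $a^2/(2\tau^2)=(1-\varepsilon)\log M$. Hence $\ell\le L$ and $\kappa=0$.

Otherwise $\Delta\le2\log M/x_n$, so $a^2=o(\log M)$. The sum of the last two terms is nonpositive for $z\le0$. For $0<z\le x_n$, (4) bounds it by

$$(1-\varepsilon)(\Delta z-s^2z^2/2)\le(1-\varepsilon)\log M.$$

Thus $\ell>L$ only when $z>x_n$, and $z$ is standard normal under $\ell\phi$. This proves (i).

By Cauchy–Schwarz, the means of $\lambda\phi$ and $\ell\phi$ differ by $O(\sqrt\kappa(1+a))$, and their second moments by $O(\sqrt\kappa(1+a^2))$. Since $\Delta\ge(\log2)/x_n$, (ii) follows.

The bound on $a^2$ holds in both cases above. The bound on $1/\lambda$ follows from $\lambda\ge\min\{\ell,1\}$, from $1-\tau^2\ge\varepsilon$, and from

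$$-\log\ell(v)\le\frac{\tau^2v^2-2av+a^2}{2(1-\tau^2)}.$$

For constant $M$, Assumption 2 gives $s\to0$ and hence $\Delta\to0$. The last claim follows because $L>1$. ∎

**Lemma 2.** *Suppose that, given any $h$, a strategy reports $R=h+\sqrt{1-r^2}\,Z+rV^*$. Here $r\in(0,1)$, $Z\sim\mathcal N(0,1)$, and $V^*$ is independent of $Z$ with density $\lambda\phi$. Then the inflation is $(1+o(1))ra$. For every $\sigma\ge r\tau$ and $\Pi\in\mathcal G(\sigma)$, $Q_\Pi$ is within total variation distance $\kappa$ of a member of $\mathcal P_0$.*

*Proof.* The first claim is Lemma 1(ii). For the second, $R-h$ is independent of $h$ and its law is within $\kappa$ of $\mathcal N(ra,1-r^2\tau^2)$. If $\Pi=\Pi_0*\mathcal N(0,\sigma^2)$, then $Q_\Pi$ is within $\kappa$ of $P_{\Pi'}$, where $\Pi'=\Pi_0*\mathcal N(ra,\sigma^2-r^2\tau^2)$. ∎

The distance between the $n$-fold products is at most $n\kappa\to0$, so these strategies are undetectable on $\mathcal G(\sigma)$.

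### A.2 Selecting from a finite list

**Lemma 3.** *Let $X_1,\dots,X_k$ be jointly normal with standard marginals. Suppose that either*

*(a) $k=M$ is constant, and all pairwise correlations are bounded in absolute value by a constant $\bar\rho<1$; or*

*(b) $M\to\infty$, $k=\lfloor M/m\rfloor$ for a fixed $m$, and the $X_j$ are independent.*

*Then, for all large $n$, there is a randomized index $J$, based only on $X_1,\dots,X_k$, such that $X_J$ has density $\lambda\phi$.*

*Proof.* Let $\nu$ have density $\lambda\phi$. By the selection theorem of Artstein (1983), such an index exists if

$$\nu(B)\le\Pr(X_j\in B\text{ for some }j)\quad\text{for all Borel }B.\tag{5}$$

Fix $B$ and let $u=\int_B\phi$. We have $\nu(B)\le(L+\kappa)u$. For any $q>1$, Hölder's inequality also gives

$$\nu(B^c)\ge(1-u)^q/K_q,\qquad K_q=\Big(\int\lambda^{-1/(q-1)}\phi\Big)^{q-1}.\tag{6}$$

*Case (a).* Gaussian hypercontractivity (Nelson, 1973) states that $E[f(X_i)g(X_j)]\le\|f\|_{1+\bar\rho}\|g\|_{1+\bar\rho}$ for $i\ne j$, with norms taken under $\phi$. Define $c>0$ by $1+c=2/(1+\bar\rho)$. By Bonferroni's inequality, the right side of (5) is at least $Mu-M^2u^{1+c}$. Since $L<M$ is fixed and $\kappa\to0$, this proves (5) for $u\le u_0$, where $u_0\in(0,1)$ is a constant.

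For $u>u_0$, take $q=1+c/2$. Lemma 1 and dominated convergence give $K_q\to1$, so eventually $K_q\le(1-u_0)^{-c/2}$. Then (6) yields

$$\nu(B^c)\ge(1-u)^{1+c}\ge\Pr(X_1\notin B,\ X_2\notin B),$$

which implies (5).

*Case (b).* Let $u_0=1/(2L+2)$. Eventually $k\ge2L+2$, so for $u\le u_0$,

$$\nu(B)\le(L+1)u\le\tfrac12\min\{ku,1\}\le1-(1-u)^k.$$

For $u>u_0$, take $q=1+4/\varepsilon$. Lemma 1(iii) gives $K_q\le(2M)^{2/\varepsilon}$, while $(k-q)u_0$ is of order $M^{\varepsilon/2}$. Hence $(1-u)^{k-q}\le e^{-(k-q)u_0}\le1/K_q$ for large $n$. By (6), $\nu(B^c)\ge(1-u)^k$, which is (5). ∎

## Appendix B. Proofs

### B.1 Proof of Theorem 1

Let $\ell_0(v)=e^{av-a^2/2}$. The threshold has density $\ell_0'(1-\Phi)$, which integrates to $\int\ell_0\phi=1$. Within a pair, $T_1=\bar T+V/\sqrt2$, where $V=(T_1-T_2)/\sqrt2\sim\mathcal N(0,1)$ is independent of $\bar T\sim\mathcal N(h,1/2)$.

The search ends at the first pair with $V>Y$, which occurs almost surely. The accepted $V$ has density

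$$\int\ell_0'(y)(1-\Phi(y))\frac{\phi(v)1\{v>y\}}{1-\Phi(y)}\,dy=\ell_0(v)\phi(v),$$

so it is $\mathcal N(a,1)$. The accepted $\bar T$ is still $\mathcal N(h,1/2)$ and independent of it. Hence $R\sim\mathcal N(h+\delta,1)$. ∎

### B.2 Proof of Theorem 2

We show that, for all large $n$, some strategy with budget $M$ has constant inflation at least $(1-\varepsilon)^4\Delta$ and has $Q_\Pi$ within $\kappa$ of a member of $\mathcal P_0$ for every $\Pi\in\mathcal G(s)$. This suffices by Lemma 1(i), because $\varepsilon$ is arbitrary. If the claim failed infinitely often, it would fail along a subsequence on which $M$ is constant or diverges. We may therefore treat these two cases separately.

Fix $m\ge3$ with $r:=\sqrt{1-1/m}\ge1-\varepsilon$. For a *batch* of $m$ analyses with mean $\bar T$, define the residuals $V_j=(T_j-\bar T)/r$. They are standard normal with pairwise correlation $-1/(m-1)$, and they are independent of $\bar T\sim\mathcal N(h,1-r^2)$.

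A strategy that looks only at residuals of independent batches thus has the form in Lemma 2, with $V^*$ the residual of the reported analysis. It remains to give $V^*$ the density $\lambda\phi$ within the budget.

**Case 1: $M\to\infty$.** Run $\lfloor M/m\rfloor$ batches and apply Lemma 3(b) to their first residuals. Report the first analysis of the selected batch. This uses at most $M$ analyses.

**Case 2: $M$ constant.** Take $m\ge M$ as well. Let $\eta\in(0,1)$ and $A>0$ be constants, chosen below.

*First stage.* Run the first $M$ analyses of a batch. This reveals $D=\max_{i,j\le M}|V_i-V_j|$.

- If $D\le A$, report $T_1$ with probability $1-\eta$. The rest of the batch is never run.
- If $D>A$, complete the batch. Find the $j\le M$ with the largest $|V_j|$, and report $T_j$ with probability $(1-\eta)\lambda(V_j)/M$.

The last number is a probability because $\lambda\le L+\kappa\le M$ for large $n$. Define

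$$\pi_0(v)=\Pr(D\le A\mid V_1=v),\qquad\pi_1(v)=\Pr\Big(D>A,\ |V_1|>\max_{2\le j\le M}|V_j|\ \Big|\ V_1=v\Big).$$

By exchangeability, the residual reported in this stage has subdensity $(1-\eta)(\pi_0+\lambda\pi_1)\phi$. Its shortfall from $\lambda\phi$ is $d\,\phi$, where

$$d=\eta\lambda+(1-\eta)\{\lambda(1-\pi_0-\pi_1)+(\lambda-1)\pi_0\}.\tag{7}$$

*Bounding the shortfall.* For $2\le j\le M$, write $V_j=-V_1/(m-1)+\xi_j$. The $\xi_j$ are centered normal with variance at most one, and are jointly independent of $V_1$. With $\xi=\max_j|\xi_j|$,

$$|V_1|-\xi\le D\le\tfrac32|V_1|+2\xi.$$

If $|V_j|\ge|V_1|$ for some $2\le j\le M$, then $|V_1|\le2\xi$ and so $D\le5\xi$. Therefore, for all $v$,

$$0\le1-\pi_0(v)-\pi_1(v)\le\Pr(5\xi>A),\qquad\pi_0(v)\le2Me^{-(|v|-A)_+^2/2}.$$

Choose $\eta$ and then $A$ so that

$$\Pr(5\xi>A)\le\eta\qquad\text{and}\qquad m\Pr(D>A)+3\eta Mm\le\varepsilon.$$

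Neither constant depends on $n$. By Lemma 1, $\lambda\to1$ on compact sets and eventually $1/\lambda(v)\le2e^{v^2/4}$. Hence $\sup_v|1-1/\lambda(v)|\,\pi_0(v)\to0$, so $|\lambda-1|\pi_0\le\eta\lambda$ for large $n$. Now (7) gives

$$0<d\le3\eta\lambda\le3\eta M.$$

*Second stage.* If nothing has been reported, run fresh batches. Accept the first analysis of a batch with probability $d(V_1)/(3\eta M)$, and stop at the first acceptance.

This stage is reached with probability $w=\int d(v)\phi(v)\,dv$, and it yields a residual with density $d\,\phi/w$. So $V^*$ has density exactly $\lambda\phi$. Each batch succeeds with probability $w/(3\eta M)$, and therefore

$$E[N\mid h]\le M+m\Pr(D>A)+w\cdot\frac{3\eta Mm}{w}\le M+\varepsilon.$$

*Meeting the budget.* With probability $\varepsilon$, skip the procedure and report $T_1$. Because $M\ge2$, the expected number of analyses is at most $\varepsilon+(1-\varepsilon)(M+\varepsilon)\le M$. Since $\mathcal P_0$ is convex, the distance bound of Lemma 2 is preserved. The inflation is $(1+o(1))(1-\varepsilon)ra$, which is eventually at least $(1-\varepsilon)^4\Delta$. ∎

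### B.3 Proof of Theorem 3

Let $\bar T$ be the mean of the list and let $V_j=(T_j-\bar T)/r$. Given $h$, $\bar T\sim\mathcal N(h,1-r^2)$ is independent of the $V_j$, which are standard normal with correlation $-1/(M-1)$. Factors $1+o(1)$ below are absorbed by starting from a smaller $\varepsilon$.

*Claim (i).* For $M\ge3$, the correlations are at most $1/2$ in absolute value. Apply Appendix A with $s/r$ in place of $s$. Lemma 3(a) selects a residual with density $\lambda\phi$, and Lemma 2 applies with $\sigma=s\ge r\tau$. The comparisons with $\Delta$ follow from (4) and (1).

*Claim (ii).* Here $V_2=-V_1$. Let $a=2b_n/r$, and report $T_j$ with probability proportional to $e^{aV_j}$. The selected residual has density $\phi(v)e^{av}/\cosh(av)$, so the inflation is $rE[V_1\tanh(aV_1)]\sim2b_n$. With $V\sim\mathcal N(a,1)$, the Kullback–Leibler divergence of $\mathcal N(a,1)$ from this density is

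$$E\log\cosh(aV)-a^2/2\le a^2EV^2/2-a^2/2=a^4/2.$$

Let $\Pi'$ be $\Pi$ shifted by $ra$. Data processing and Pinsker's inequality give $\mathrm{TV}(Q_\Pi^n,P_{\Pi'}^n)\le\sqrt n\,a^2/2\to0$ for every $\Pi$.

For the converse, take any rule and put $W=R-\bar T$ and $\omega=1-r^2$. Whichever analysis is reported, $|W|=r|V_1|$, so $EW^2=r^2$. The function $t\mapsto E[W\mid\bar T=t]$ is bounded by one and does not depend on $h$. Its convolution with $\mathcal N(0,\omega)$ is $b$. Hence $b''$ is bounded, $\mathrm{Cov}_h(\bar T,W)=\omega b'(h)$, and

$$\mathrm{Var}_h(R)=1+2\omega b'(h)-b(h)^2.$$

Let $\beta=\sup_h|b(h)|$. Since $b''$ is bounded, $b'\to0$ along any sequence on which $|b|\to\beta$. So there is $h_n$ with $\mathrm{Var}_{h_n}(R)\le1-\beta^2/2$.

Reject when $S=\sum_i(R_i-\bar R)^2$ is below the $\alpha$-quantile of $\chi^2_{n-1}$, which is $n+O(\sqrt n)$. Under the null, $S$ is noncentral $\chi^2_{n-1}$ given the effects, so the test has level $\alpha$. At $h_n$, $S\le\sum_i(R_i-ER)^2$. This sum has mean at most $n-n\beta^2/2$, and it has variance $O(n)$ because $E(R-h_n)^4\le6$. As $\sqrt n\beta^2\to\infty$, Chebyshev's inequality shows that the power tends to one.

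*Claim (iii).* Under $\Pi=\mathcal N(\mu,s^2)$, the variables $X_j=(T_j-\mu)/\sqrt{1+s^2}$ are jointly normal with standard marginals and correlation in $[0,(1+\rho)/2]$. Select among them by Lemma 3(a). The inflation is $(1+o(1))(1-\varepsilon)\Delta$, and the law of $R$ is within $\kappa$ of a normal law with variance $(1+s^2)(1-\tau^2)$. For small $s$ this variance is at least one, so that law belongs to $\mathcal P_0$. ∎

### B.4 Proof of Theorem 4

*Claim (i).* On a hyperplane with fixed $\bar R$, each average in the definition of $U_n$ is symmetric and convex. Hence $U_n$ is Schur-convex and $1\{U_n<c_n\}$ is Schur-concave.

If $Z$ has a Schur-concave density and $\psi$ is a Schur-concave indicator, then $\mathbf h\mapsto E\psi(\mathbf h+Z)$ is Schur-concave (Marshall and Olkin, 1974). The standard normal density on $\mathbb R^n$ is Schur-concave. So replacing all effects $h_i$ by their average cannot decrease the conditional rejection probability. For equal effects this probability is at most $\alpha$, by translation invariance.

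*Claim (ii).* Let $\gamma=x_n^{-1/2}$ and $q=1+\gamma$. For $\theta\in\Theta_n$ we have $q\theta^2\le(1-\gamma)x_n^2$. The inequality of von Bahr and Esseen (1965) states that $E|\sum_iX_i|^q\le2\sum_iE|X_i|^q$ for independent centered $X_i$ and $q\in[1,2]$. For the mean $\bar Y$ of $n$ independent copies of $Y\ge0$, it gives

$$EY^q\le e^{q\gamma\theta^2/2+x_n/4}\quad\Longrightarrow\quad E|\bar Y-EY|^q\le8n^{-\gamma}EY^q\le8e^{-x_n/4}.\tag{8}$$

For a standard normal sample $Z_i$, apply (8) to $Y=e^{\pm\theta Z-\theta^2/2}$. A union bound over the at most $x_n^2$ points of $\Theta_n$ gives

$$\max_{\theta\in\Theta_n}\Big|\frac1n\sum_ie^{\pm\theta Z_i-\theta^2/2}-1\Big|\to_p0.\tag{9}$$

Since $x_n\bar Z\to_p0$, it follows that $U_n\to_p1$ for such a sample, and so $c_n\to1$.

Now take any sequence of alternatives as in the theorem, and write $b=E_QR-\mu$. The minimizer in (4) is $\theta^*=\min\{x_n,\sqrt{2\log M}/s\}>1$. Let $\theta$ be the largest point of $\Theta_n$ not exceeding $\theta^*$. Then

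$$\theta/\theta^*\to1,\qquad s^2\theta^2/2\le\log M,\qquad\log M+s^2\theta^2/2\le\theta^*\Delta.$$

Put $Y_\pm=M^{-1}\exp\{\pm\theta(R-\mu)-(1+s^2)\theta^2/2\}$. Because $Q\le MP_\Pi$ and $\Pi\in\mathcal S(s)$, we have $EY_\pm\le1$ and

$$EY_\pm^q\le M^{-\gamma}e^{q\gamma(1+s^2)\theta^2/2}\le M^{\gamma^2}e^{q\gamma\theta^2/2}.$$

Eventually $M\le\sqrt n$, so $M^{\gamma^2}\le e^{x_n/4}$. By (8),

$$\bar Y_\pm\le1+o_p(1).\tag{10}$$

Also $\mathrm{Var}(R)\le E(R-\mu)^2\le2M$, so $\theta(\bar R-\mu-b)\to_p0$. Consequently

$$U_n\le\bar Y_+\exp\{\log M+s^2\theta^2/2-\theta(\bar R-\mu)\}\le(1+o_p(1))\,e^{\theta^*\Delta-\theta b}.$$

For large $n$, the last exponent is at most $-\varepsilon\theta^*\Delta/2\le-(\varepsilon/2)\log M$. Thus $U_n\le(1+o_p(1))2^{-\varepsilon/2}$, and the power tends to one. ∎

### B.5 Proof of Theorem 5

*Claim (i).* The function $y\mapsto\cosh(\theta\sqrt y)$ is convex, and $\hat h$ depends only on $\sum_iR_i^2$. So the rejection indicator is Schur-concave in $(R_1^2,\dots,R_n^2)$. Under the null and given $h_i$, $R_i^2/2$ is a gamma variable with random shape $K_i+1/2$, where $K_i$ is Poisson with mean $h_i^2/2$.

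By the preservation theorem of Proschan and Sethuraman (1977), the expectation of a bounded Schur-concave function of independent gamma variables with common scale is Schur-concave in their shapes. The same holds for independent Poisson variables and their means. Applying both facts shows that the rejection probability is Schur-concave in $(h_1^2,\dots,h_n^2)$, with zero means covered by continuity. It is therefore at most its value at equal effects, which is at most $\alpha$.

*Claim (ii).* Let $\bar h=(E_QR^2-1)_+^{1/2}$, so that $\bar h\ge|\mu|+(1+\varepsilon)\Delta$. Let $e_n=n^{-1}\sum_iR_i^2-E_QR^2$. Since

$$\mathrm{Var}_Q(R^2)\le M\,E_{P_\Pi}(R^2-\mu^2)^2=O(M(1+\mu^2)),$$

we obtain

$$|\hat h-\bar h|\le\min\{|e_n|^{1/2},\,|e_n|/|\mu|\}=O_p((M/n)^{1/4}).$$

For an $\mathcal N(h,1)$ sample, the same calculation gives $\hat h-|h|=O_p(n^{-1/4})$ uniformly in $h$. Since $\log\cosh$ is Lipschitz, this and (9) show that $U_n'\to_p1$ uniformly in $h$ for such samples. Hence $c_n'\to1$.

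Under the alternative, choose $\theta$ as in Appendix B.4. By (10),

$$U_n'\le(1+o_p(1))\,e^{\theta^*\Delta}\frac{\cosh(\theta\mu)}{\cosh(\theta\bar h)}\le(1+o_p(1))\,(1+e^{-2\theta|\mu|})\,M^{-\varepsilon/2}.$$

Assumption 2 implies $\theta\to\infty$. So $(1+e^{-2\theta|\mu|})M^{-\varepsilon/2}$ has limit superior below one, both when $M\to\infty$ and when $|\mu|$ is bounded away from zero. The power therefore tends to one.

*Claim (iii).* For the strategies in Appendix B.2, $R-h$ is independent of $h$ and has mean $b\ge(1-\varepsilon)\Delta$. By Lemma 1(ii), its variance is at least $1-s^2-o(\Delta^2)$, and mixing with honest reports preserves this bound. Hence $ER^2-1\ge(\mu+b)^2-o(\Delta^2)$, which gives

$$b_2\ge b-o(\Delta)-\big(\sqrt{\mu^2+s^2}-\mu\big).$$

The term in parentheses is at most $\min\{s,s^2/(2\mu)\}$. Since $\Delta\ge s\sqrt{2\log M}$, it is $o(\Delta)$ if $M\to\infty$. By Assumption 2, it is also $o(\Delta)$ if $\mu$ is bounded away from zero. ∎
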